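# Ordered Partitions for Arbitrary Priority Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the score $x^\gamma/y$, sorting records by $x/y$ always yields an optimal partition into exactly $T$ blocks only when $\gamma=2$. We ask what is gained by allowing any order fixed in advance, or several such orders. For differentiable convex scores on the half-plane we give a complete answer: if finitely many orders suffice then one does, and the score belongs to an explicit family. For power scores with $\gamma\ne2$, no finite number of orders suffices. For fixed $T$ and datasets of at most $n$ distinct positive $B$-bit records, with $n\ge T+3$ fixed, the number needed is $\Theta(\log B)$ when $T=2$ and $\gamma>2$. It is $\Theta(B)$ when $T=2$ and $1<\gamma<2$, and when $T\ge3$ and $\gamma\neq2$.

---

Let $H=\mathbf R\times(0,\infty)$, and let $\Omega$ be either $H$ or the quadrant $(0,\infty)^2$. A point $v=(x,y)\in\Omega$ is a *record*, and a *dataset* $\mathcal D$ is a finite set of distinct records. For $P\subseteq\mathcal D$ we write $v(P)$ for the sum of the records in $P$.

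**Definition 1.** *A priority is a linear order on the records, chosen independently of the dataset. No continuity or measurability is assumed. A priority function $G\colon\Omega\to\mathbf R$ defines a priority once a rule for ties is fixed. The standard priority function is $x/y$.*

**Definition 2.** *A score function is any $F\colon\Omega\to\mathbf R$. The power scores are $x^\gamma/y$, $\gamma>0$, on the quadrant. A ridge function is the sum of a linear function and a function of one linear form.*

A differentiable function on an open convex set is a ridge function exactly when the values of its gradient lie on a line.

The problem is to find
$$\max_{\mathcal P=\{P_1,\dots,P_T\}}\ \sum_{j=1}^T F(v(P_j))\tag{1}$$
over partitions of $\mathcal D$ into exactly $T$ nonempty blocks, where $T\le|\mathcal D|$. A partition attaining (1) is *maximal*. In boosting, the score $x^2/y$ selects the best $T$ leaf values, and a quadratic penalty on those values changes it to $x^2/(y+\lambda)$ with $\lambda>0$ [4].

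**Definition 3.** *A partition is ordered for a priority if no record lies between two members of a block that does not contain it. A family of priorities sorts $F$ at size $T$ on a class of datasets if each dataset in the class has a maximal partition of size $T$ that is ordered for some member of the family. We call $F$ finitely sortable if some finite family sorts it at size $2$ on datasets of five records.*

Theorem 1 of [1] states that the standard priority sorts a power score if and only if $\gamma=2$. Pehlivanian and Neill [7] prove that this priority works for convex subadditive scores. When empty blocks are allowed, convexity is enough, by Chakravarty, Orlin and Rothblum [3]. Sorting by a single statistic is classical when the score is a convex function of that statistic [6]. The closest negative result we know for arbitrary priorities is [10]. It rules out numerical encodings of categories for the absolute error criterion, which is not of the form (1). Our combinatorial tools come from Spencer [9] and Basavaraju et al. [2].

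These results leave open which other scores could be handled by a better priority.

**Theorem 1.** *For a differentiable convex $F\colon H\to\mathbf R$ the following are equivalent.*

*(a) $F$ is finitely sortable.*

*(b) One continuous priority function sorts $F$ at every size on all datasets, however ties are broken.*

*(c) Either $F=cx+f(y)$ with $f$ convex, or*
$$F(x,y)=c+y\,\varphi(x/y)+f_-(ay-x)+f_+(x-by).\tag{2}$$
*Here $a\in[-\infty,\infty)$, $b\in(-\infty,\infty]$ and $a\le b$. The functions $\varphi,f_\pm$ are convex and differentiable on $\mathbf R$, $\varphi$ is affine on $(-\infty,a]$ and on $[b,\infty)$, and $f_\pm$ vanish on $(-\infty,0]$. Terms involving an infinite $a$ or $b$ are omitted.*

*One can take $G=y$ for the first form in (c), and for the second*
$$G(x,y)=\begin{cases}a+x-ay,&x<ay,\\ x/y,&ay\le x\le by,\\ b+x-by,&x>by.\end{cases}\tag{3}$$

The level sets of (3) are a fan of rays, with a family of parallel half-lines on either side. The choice $a=-\infty$, $b=\infty$ gives the standard priority, and $a=b$ gives a linear one. The intermediate priorities appear to be new. An example after the proofs shows that they are needed.

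Without convexity we still have a strong restriction.

**Theorem 2.** *Let $F\in C^1(\Omega)$ be finitely sortable. Then either $F=c+y\varphi(x/y)$ with $\varphi$ convex, or $F$ is a ridge function on some open disc. If $F$ is real analytic, then in the second case it is a ridge function on all of $\Omega$.*

In particular, neither $x^\gamma/y$ with $\gamma\ne2$ nor $x^2/(y+\lambda)$ with $\lambda>0$ is finitely sortable. Neither is affine along all rays, and neither has its gradients on a line.

If the precision is bounded there are only finitely many records, and we can count the priorities required.

**Theorem 3.** *Fix $\gamma>0$, $T\ge2$ and $n\ge T+3$. Let $\kappa(B)$ be the least size of a family that sorts $x^\gamma/y$ at size $T$ on datasets of at most $n$ records from $\{1,\dots,2^B\}^2$. As $B\to\infty$,*
$$\kappa(B)=\begin{cases}1,&\gamma=2,\\ \Theta(\log B),&T=2,\ \gamma>2,\\ \Theta(B),&T=2,\ 1<\gamma<2,\\ \Theta(B),&T\ge3,\ \gamma\ne2.\end{cases}$$
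*For $T=2$ and $\gamma\le1$, $\kappa(B)$ is $\Omega(\log B)$ and $O(B)$.*

We do not determine the order in that last range. The bound $O(B)$ is achieved by random orders, for any score at all. So for $T\ge3$ and $\gamma\neq2$, designing priorities for the power score saves only a constant factor.

The purpose of sorting is to replace the $\left\{{n\atop T}\right\}$ partitions of size $T$ by $\binom{n-1}{T-1}$ ordered ones. For $1<\gamma<2$ this saving disappears as $n$ grows.

**Proposition 1.** *Let $1<\gamma<2$, $T\ge 2$ and $n\ge2T$. A family that sorts $x^\gamma/y$ at size $T$ on datasets of $n$ records from $\{1,\dots,2^n\}^2$ has at least $\left\{{n-T\atop T}\right\}\big/\binom{n-T-1}{T-1}$ members.*

For fixed $T$, scanning the ordered partitions of every member then takes at least $(T^{-T}-o(1))\left\{{n\atop T}\right\}$ steps.

In the proofs $p=\nabla F$. We identify a gradient $q=(q_1,q_2)$ with the affine function $q(t)=q_1t+q_2$, so that $q\cdot(x,y)=y\,q(x/y)$. We also put
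$$\Phi_k(u,w)=F(ku)+F(w+(4-k)u),\qquad k=1,2,3,4.$$
These are the possible scores for two blocks made from $w$ and four copies of $u$. Let $J(u,w)$ be the set of $k$ maximizing $\Phi_k(u,w)$. Finite sortability is used only through Lemma 1 of the Appendix, which constrains $p$ wherever $J$ is constant and $\min J\le3$.

***Proof of Theorem 1.*** Clearly (b) implies (a).

For sufficiency, (c) ⇒ (b), let $F$ have the form (2), and list the records in any order consistent with $G$. There are finitely many partitions and their scores are continuous. It is therefore enough to prove the assertion after arbitrarily small perturbations of $F$ and of the records.

Add to $F$ a small multiple of another function of the form (2), with the same $a,b$, so that $\varphi'$ increases strictly on $[a,b]$ and $f_\pm'$ increase strictly on $[0,\infty)$. The function $G$ is continuous and strictly increasing in $x$. So we may perturb the $x$-coordinates until the listing is strictly ordered by $G$, and $G(v(P))\ne G(v(Q))$ for all disjoint nonempty $P,Q$.

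Let $P,Q$ be blocks of a maximal partition, with $g=G(v(P))>g'=G(v(Q))$. Let $\tau,\tau'$ be the points of $[a,b]$ nearest to $g,g'$, and set $d=p(v(P))-p(v(Q))$.

<u>Claim:</u> $d(t)=s(t-t_0)$ for some $s>0$ and $t_0\in[\tau',\tau]$.

<u>Proof:</u> Write $\lambda_\tau$ for the tangent line to $\varphi$ at $\tau$. Differentiating (2) gives
$$d(t)=\lambda_\tau(t)-\lambda_{\tau'}(t)+\alpha(t-b)+\beta(t-a),$$
where
$$\alpha=f_+'(g-b)-f_+'(g'-b)\ge0,\qquad \beta=f_-'(a-g')-f_-'(a-g)\ge0.$$
The slope of $d$ is positive by strict monotonicity of the derivatives. Also $\alpha>0$ forces $\tau=b$, and $\beta>0$ forces $\tau'=a$. Hence $d(\tau')\le0\le d(\tau)$. ■

Put $\ell(x,y)=x-t_0y$. It has the same sign as $G-t_0$. Suppose that $u\in P$, $v\in Q$ and $G(u)<G(v)$. By convexity, swapping $u$ and $v$ changes the score by at least $d\cdot(v-u)$. Thus $\ell(u)\ge\ell(v)$, and so $\ell(u),\ell(v)$ have the same nonzero sign.

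If both are positive, moving $v$ to $P$ increases the score unless it empties $Q$. So $Q=\{v\}$ and $g'=G(v)>t_0\ge\tau'$. This forces $\tau'=t_0=b$. Then $G=b+\ell$ at both records, contradicting $G(u)<G(v)$. If both are negative, the same argument gives $P=\{u\}$, $t_0=a$ and $G=a+\ell$ at both records, again a contradiction. The partition is therefore ordered.

For $F=cx+f(y)$, perturb $f$ to be strictly convex. Perturb the $y$-coordinates so that they respect the listing and have distinct subset sums. Then $d$ is a nonzero multiple of $(0,1)$, and the swap inequality alone orders the blocks by $y$.

For necessity, (a) ⇒ (c), recall that $p$ is continuous [8, Corollary 25.5.1]. We may assume that it is not constant. Call $z$ *active* if $p$ is constant on no neighborhood of $z$. Every value of $p$ is taken at an active point, because its level set has a boundary point in the connected set $H$.

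The limit $c=\lim_{s\downarrow0}F(se)\in(-\infty,\infty]$ does not depend on $e\in H$ [8, Theorem 7.5]. Define
$$h(e)=\lim_{s\downarrow0}p(se)\cdot e .$$
If $c=\infty$ then $h\equiv-\infty$. Otherwise $h$ is the decreasing limit of the convex functions $e\mapsto(F(se)-c)/s$. So $h$ is either identically $-\infty$, or finite, convex and positively homogeneous on $H$.

<u>Claim:</u> Let $z$ be active, with $p(z)\cdot e>h(e)$ for some $e\in H$. Then $p$ maps a neighborhood of $z$ into a unique line $\Lambda(z)$. For every such $e$, this line contains $p(se)$ for all small $s>0$.

<u>Proof:</u> Choose a disc $W$ about $z$, with closure in $H$, on which $\inf p(w)\cdot e>h(e)$. For each small $s$, all $u$ close enough to $se$, and all $w\in W$, we have
$$\Phi_3-\Phi_4\ \ge\ (p(w)-p(4u))\cdot u\ >\ 0 .$$
Since $\Phi_k$ is convex in $k$, this gives $J=\{1\}$. Monotonicity of the gradient also gives $(p(w+3u)-p(u))\cdot u>0$. By Lemma 1, $p(W+3se)$ lies on a line through $p(se)$. For small $s$ the disc $W+3se$ is a neighborhood of $z$. As $z$ is active, the line depends on neither $s$ nor $e$. ■

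**Case 1:** $h\equiv-\infty$.

The claim applies to every active $z$. For fixed $e$, the points $p(se)$ are unbounded as $s\downarrow0$. Any two lines $\Lambda(z)$ therefore share two points and coincide. So $p(H)$ lies on a line, and $F$ is linear plus a convex function of $y$ or of some $x-by$. The first possibility is the first form in (c). The second is (2) with $a=b$ and $\varphi$ affine.

**Case 2:** $h$ is finite.

Subtract $c$ from $F$, and write $h=y\varphi(x/y)$ with $\varphi$ convex. Then $F\ge h$. Put
$$E=\{z:F(z)>h(z)\},\qquad I(q)=\{t:q(t)>\varphi(t)\}.$$
If $z=(x,y)\in E$, then $p(z)\cdot z\ge F(z)>h(z)$, so $I(p(z))$ is an open interval containing $x/y$. If $z\notin E$, every subgradient of $h$ at $z$ is one of $F$. In that case $p(z)$ is the supporting line of $\varphi$ at $x/y$, and $I(p(z))$ is empty.

<u>Claim:</u> For $q\in p(E)$, $\varphi$ agrees on $I(q)$ with an affine function $\lambda$, and one of the following holds for some $s>0$:

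- type $0$: $I(q)=\mathbf R$ and $q-\lambda=s$;
- type $+$: $I(q)=(b,\infty)$ and $q-\lambda=s(t-b)$, for some real $b$;
- type $-$: $I(q)=(-\infty,a)$ and $q-\lambda=s(a-t)$, for some real $a$.

Moreover, near any point where $p=q$, the values of $p$ lie on the line through $\lambda$ and $q$.

<u>Proof:</u> Take any active $z$ with $p(z)=q$. For $t\in I(q)$ and $e=(t,1)$, the previous claim gives $p(se)\in\Lambda(z)$ for small $s$. Now $p(se)$ is the gradient at $e$ of the convex function $F(s\,\cdot)/s$, which tends to $h$. These gradients are bounded, and their limit points are subgradients of $h$ at $e$ [8, Theorem 24.5]. So $\Lambda(z)$ contains a supporting line $\lambda_t$ of $\varphi$ at $t$.

Fix $t_0\in I(q)$ and let $\lambda=\lambda_{t_0}$. On $I(q)$ we have $q>\varphi\ge\lambda$. For $t\in I(q)$ write $\lambda_t=\lambda+r(q-\lambda)$. The inequality $\lambda_t(t)\ge\lambda(t)$ gives $r\ge0$, and $\lambda_t(t_0)\le\lambda(t_0)$ gives $r\le0$. Hence $\varphi=\lambda$ on $I(q)$.

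Any finite endpoint of $I(q)$ is now a zero of the nonzero affine function $q-\lambda$, which yields the three types. The last assertion holds at active points because $\Lambda(z)$ contains $\lambda$ and $q$. At other points it is trivial. ■

We draw two consequences. First, $I(\lambda+r(q-\lambda))=I(q)$ for all $r>0$, so $I(p(z))$ is locally constant on $E$.

Second, near any point where $p=q$, the function $F(v)-\lambda\cdot v$ is constant in the direction orthogonal to $q-\lambda$, and so is $p$. The level set $\{p=q\}$ thus meets each line in that direction in a set that is both open and closed in the part of the line lying in $H$. It follows that $p$ is constant along a whole line or half-line through each $z\in E$. For types $0,+,-$ respectively, this has the form
$$y=r,\qquad x-by=r,\qquad ay-x=r\qquad(r>0).$$
Two such sets of different types cannot meet.

A horizontal line in $H$ meets every half-line of type $+$ or $-$. So if type $0$ occurs, it is the only type. Then $\varphi$ is affine and $p_1$ equals its slope on all of $H$, which gives the first form in (c).

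Otherwise split $E=E_+\cup E_-$ by type. A point lies in $E_+$ exactly when $p_1$ there exceeds the supremum of the slopes of $\varphi$. Since $p_1$ is nondecreasing in $x$, the set $E_+\cap\{y=1\}$ is an interval. Every point of $E_+$ is joined to this interval by its half-line. Hence $E_+$ is connected and $b$ is constant on it. Likewise $a$ is constant on $E_-$.

Set $b=\infty$ if $E_+$ is empty, and $a=-\infty$ if $E_-$ is empty. If $a>b$, half-lines $x-by=r$ and $ay-x=r'$ would meet at height $(r+r')/(a-b)>0$. So $a\le b$, and $F=h$ for $ay\le x\le by$.

On the sector $x>by$, the function $h$ is linear and the gradient of $F-h$ is a multiple of $(1,-b)$. Thus $F-h=f_+(x-by)$ there, with $f_+$ convex and nonnegative. The definition of $h$ gives $f_+(s)=o(s)$ as $s\downarrow0$, so the extension of $f_+$ by zero is convex and differentiable. The sector $x<ay$ gives $f_-$ in the same way. This proves (2), and $\varphi$ is differentiable because all the other terms are. □

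***Proof of Theorem 2.***

**Case 1:** $\Phi_2>\Phi_4$ somewhere.

In the open set where this holds, choose $(u,w)$ with $|J(u,w)|$ least. At nearby points $J$ is a subset of $J(u,w)$, hence equal to it. Put $k=\min J\le3$. If $p(w'+(4-k)u)=p(ku)$ for all $w'$ near $w$, then $F$ is affine on a disc. Otherwise Lemma 1 applies on a smaller disc. Either way $p$ maps a disc into a line, so that $p\cdot e$ is constant there for some $e\ne0$. For analytic $F$ this identity extends to $\Omega$.

**Case 2:** $\Phi_2\le\Phi_4$ everywhere.

With $v=2u$ this says
$$F(v+w)-F(w)\le F(2v)-F(v)\qquad(v,w\in\Omega).\tag{4}$$
Exchanging $v,w$ and adding gives $2F(v+w)\le F(2v)+F(2w)$, so $F$ is convex. Equality holds in (4) at $w=v$, and differentiating in $w$ there gives $p(2v)=p(v)$.

The convex function $s\mapsto F(sv)$ therefore has the same derivative at every integer power of $2$, so it is affine. Its intercept $2F(v)-F(2v)$ has gradient zero, and is a constant $c$. Thus $F-c$ is convex and positively homogeneous. □

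***Proof of Theorem 3.*** The case $\gamma=2$ is in [1] and also follows from Theorem 1.

For the upper bounds, fix a maximal partition for each of the at most $n4^{nB}$ datasets. A uniformly random priority makes a given one ordered with probability at least $1/n!$. By the union bound, as in [2], some family of $K$ priorities works whenever $K>n!\ln(n4^{nB})$. So $\kappa=O(B)$.

The Hessian determinant of the power score is
$$\gamma(\gamma-2)x^{2\gamma-2}/y^4,\tag{5}$$
and $F_{yy}>0$, so $F$ is strictly convex for $\gamma>2$. In that case, let $\{P,Q\}$ be maximal with neither block a singleton, and put $d=p(v(P))-p(v(Q))$. Moving one record cannot increase the score. Hence $d\cdot v>0$ on $P$ and $d\cdot v<0$ on $Q$, and the partition is ordered for the standard priority.

Spencer [9] showed that, for fixed $n$, an $N$-set has $O(\log\log N)$ linear orders such that any chosen member of any $n$-subset comes last within that subset in one of them. With $N=4^B$, these orders handle all two-block partitions having a singleton. So $\kappa=O(\log B)$ for $T=2$, $\gamma>2$.

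For the lower bounds, we construct datasets that defeat any given $K$ priorities.

**Case 1:** $1<\gamma<2$ and $T=2$.

Identify the integer $t$ with the record $(t,t)$. A block with sum $t$ has the strictly concave score $t^{\gamma-1}$. Put $N=2^{2K+1}$. Lemma 2(ii) gives sets $A\subset[2N,3N)$ and $A'\subset[3N,4N)$, each of size $2^{K+1}$, that are separated in every priority.

There are $2N$ pairs in $A\times A'$ and at most $2N-1$ possible sums. Hence $r+r'=s+s'$ for some distinct $r,s\in A$ and distinct $r',s'\in A'$. The partition $\{r,r'\},\{s,s'\}$ is the only one of these four records with equal block sums, so it is the only maximal one. It is ordered for none of the priorities. Thus $\kappa(2K+3)>K$.

**Case 2:** $\gamma\le1$ or $\gamma>2$, and $T\in\{2,3\}$.

<u>Claim:</u> For every $N$ there are distinct records $u_0,\dots,u_N$, and further records $w_\sigma$ for $\sigma\in\frac12\mathbf Z\cap[0,N]$, with positive integer coordinates of size $O(N^4)$ and the following property. Suppose that $I\subseteq\{0,\dots,N\}$ has $T+2$ elements, and that the set $S$ of its $T-1$ elements nearest to $\sigma$ is unique. Then the only maximal partition of $\{u_i:i\in I\}\cup\{w_\sigma\}$ consists of the singletons $\{u_i\}$, $i\in S$, and one other block.

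<u>Proof:</u> First take $T+2$ copies of $u=(1,1)$ together with $w^*=(L,2L)$. Let the blocks not containing $w^*$ have sizes $k_1,\dots,k_{T-1}$, and let $j\le3$ copies of $u$ join $w^*$. The score is
$$\sum_i k_i^{\gamma-1}+\psi(j),\qquad\psi(j)=\frac{(L+j)^\gamma}{2L+j}.$$
For a large fixed $L$, its only maximizer has all $k_i=1$ and $j=3$. For $\gamma>2$ this holds because $\psi(3)-\psi(j)\to\infty$ as $L\to\infty$ when $j<3$. For $\gamma=1$ it holds because $\psi$ increases strictly. For $\gamma<1$ it holds because $\psi\to0$ as $L\to\infty$. Partitions of any other shape thus lose by a fixed margin, and this persists under small changes of the records.

Put $d(w)=p(w+3u)-p(u)$. We have $d(w^*)\neq0$, because $-\gamma p_2/p_1=x/y$ takes different values at $u$ and $w^*+3u$. Choose a basis with $d(w^*)\cdot e_1=0$ and $d(w^*)\cdot e_2=1$. By (5) and the inverse function theorem, for a small fixed $\eta>0$ there is a continuous curve $w(\theta)$, $0\le\theta\le\eta$, near $w^*$ with
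$$d(w(\theta))\cdot e_1=-2\theta,\qquad d(w(\theta))\cdot e_2=1 .$$
For $\xi(t)=te_1+t^2e_2$ this gives $d(w(\theta))\cdot\xi(t)=(t-\theta)^2-\theta^2$.

Let $\delta=\eta/N$, $u_i=u+\varepsilon\xi(i\delta)$ and $w_\sigma=w(\sigma\delta)$. By Taylor's theorem, the partition whose $T-1$ singletons are indexed by $S'\subset I$ has score
$$C-\varepsilon\delta^2\sum_{i\in S'}(i-\sigma)^2+O(\varepsilon^2).$$
Here $C$ does not depend on $S'$, and the error is uniform in $N,I,\sigma$. The displayed sums differ by integers. So if $\varepsilon$ is a small constant times $\delta^2$, the choice $S'=S$ wins by at least $\varepsilon\delta^2/2=\Omega(N^{-4})$.

Round all coordinates to multiples of $1/Z$, where $Z$ is a large constant times $N^4$. Since $F$ is locally Lipschitz, the winner is unchanged. The records of each dataset remain distinct. Multiplying all records by $Z$ scales all scores equally. ■

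For $T=2$, take $N=3^{2^K}$. Lemma 2(i) gives $i_1<i_2<i_3<i_4$ whose records are monotone in every priority. With $\sigma=i_2$, the maximal partition is ordered for none of them. The records have $O(2^K)$ bits, so $\kappa=\Omega(\log B)$.

For $T=3$, take $N=4^{K+1}$. By the pigeonhole principle, some $4\cdot2^K$ of $u_1,\dots,u_N$ have the property that each priority puts them all on one side of $u_0$. Divide these into a lower and an upper half by index. Lemma 2(ii) gives $0<i_1<i_2<i_3<i_4$ such that $\{u_{i_1},u_{i_2}\}$ and $\{u_{i_3},u_{i_4}\}$ are separated in every priority.

Use $I=\{0,i_1,i_2,i_3,i_4\}$ and $\sigma=(i_2+i_3)/2$. The singletons are $u_{i_2}$ and $u_{i_3}$, while $u_0,u_{i_1},u_{i_4}$ share a block. In each priority, one of the two pairs lies between $u_0$ and the other pair. Its singleton then lies between two members of the large block. The records have $O(K)$ bits, so $\kappa=\Omega(B)$.

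To extend these examples to larger $T$, take a dataset of at most $n$ records in $\{1,\dots,M\}^2$ and adjoin $z=(M^2,1)$. A partition with $\{z\}$ as a block scores at least $M^{2\gamma}$. Any other scores at most
$$\tfrac12(M^2+nM)^\gamma+n(nM)^\gamma,$$
which is smaller for large $M$. So every maximal partition of size $T+1$ consists of $\{z\}$ and a maximal size-$T$ partition of the old dataset. Each lower bound passes from $T$ to $T+1$ at the cost of one more record and twice as many bits. □

***Proof of Proposition 1.*** Again identify $t$ with $(t,t)$. Put $m=n-T$ and $L=2^{m+1}$. Given a partition $Q_1,\dots,Q_T$ of $\{1,2,4,\dots,2^{m-1}\}$, adjoin the $T$ distinct records $L-\sum_{t\in Q_j}t$. The block sums can now all equal $L$, so by strict concavity they do in every maximal partition.

Each new record exceeds $L/2$, so every block contains exactly one. Uniqueness of binary expansions then forces the maximal partition to restrict to $Q_1,\dots,Q_T$. Thus each of the $\left\{{m\atop T}\right\}$ partitions of the fixed records must be ordered for some priority. One priority orders only $\binom{m-1}{T-1}$ of them. □

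The intermediate priorities in (3) cannot be replaced by the familiar ones. Take $a=0$, $b=\infty$ and
$$F=\begin{cases}x^2/y,&x\ge0,\\ x^2,&x<0,\end{cases}\qquad G=\begin{cases}x/y,&x\ge0,\\ x,&x<0.\end{cases}$$
By Theorem 1, $G$ sorts $F$ at every size. For $T=2$, the table gives the score when each record in turn is the singleton.

| Records | First | Second | Third |
|---|---|---|---|
| $(-3,1),\ (-1,1),\ (-2,4)$ | 18 | **26** | 20 |
| $(1,1),\ (2,1),\ (3,3)$ | 7.25 | **8** | 7.5 |

The first row is sorted by $x/y$ and the second by $x$, so both of those priorities fail. The scores in the first row do not involve $y$. Changing its $y$-coordinates therefore also defeats every linear priority that depends on $y$. The same $F$ shows that the ridge alternative in Theorem 2 need not be global for $C^1$ scores.

Differentiability is needed in Theorem 1. Any maximum of finitely many affine functions is finitely sortable: fix the pieces active at the two blocks of a maximal partition, and sort by their difference. But $\max(|x|,y-1)$ has neither form in (c), even if $\varphi,f,f_\pm$ are allowed corners. It fails to be affine exactly on the rays with $|x/y|<1$, whereas for the forms in (c) the set of such ratios is empty or unbounded.

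## A Appendix

**Lemma 1.** *Let $F\in C^1(\Omega)$ be finitely sortable. Suppose that $J$ is constant on a product $U\times W$ of open discs in $\Omega$, and that $k=\min J\le3$. Fix $u\in U$, and suppose that*
$$d(w)=p(w+(4-k)u)-p(ku)$$
*vanishes nowhere on $W$. Then $d(W)$ lies on a line through the origin.*

*Proof.* We first identify the maximal partition when the four copies of $u$ are perturbed. The functions $\Phi_j$, $j\in J$, agree on an open set, so their gradients agree. Their $w$-gradients show that $q=p(w+(4-j)u)$ does not depend on $j\in J$. Their $u$-gradients are $4q-j(q-p(ju))$, so
$$j\,(q-p(ju))=k\,d(w)\qquad(j\in J).$$

Consider the records $w$ and $u+\varepsilon\xi_i$, $1\le i\le4$, where the numbers $d(w)\cdot\xi_i$ are distinct. Let $S$ index the block not containing $w$. For small $\varepsilon>0$, a maximal partition has $|S|\in J$. The score of a partition with $|S|\in J$ is
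$$\Phi_k(u,w)+\varepsilon\sum_{i=1}^4q\cdot\xi_i-\frac{\varepsilon k}{|S|}\sum_{i\in S}d(w)\cdot\xi_i+o(\varepsilon).$$
The mean of $d(w)\cdot\xi_i$ over $S$ must therefore be least. As $k=\min J$, the only maximal partition has $S$ equal to the indices of the $k$ smallest values.

Suppose now that the direction of $d$ is not locally constant at some $w_0\in W$. Choose a basis $e_1,e_2$ with $d\cdot e_2>0$ on a disc about $w_0$. The function $\theta=-(d\cdot e_1)/(2d\cdot e_2)$ is continuous and nonconstant there, so its range contains an open interval $I$. We may assume $0\notin I$. For $\xi(t)=te_1+t^2e_2$,
$$d\cdot\xi(t)=(d\cdot e_2)\big((t-\theta)^2-\theta^2\big).$$

Let $K$ be the size of the sorting family, and fix $3^{2^K}+1$ points $t\in I$. Put $u_t=u+\varepsilon\xi(t)$ if $k\le2$, and $u_t=u-\varepsilon\xi(t)$ if $k=3$. For each quadruple $t_1<t_2<t_3<t_4$ of these points choose a record $w$, with $\theta(w)$ near $t_2$ if $k\in\{1,3\}$ and near $(t_2+t_3)/2$ if $k=2$. Choose it so that the distances $|t_i-\theta(w)|$ are distinct.

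By the first part of the proof, the maximal partition has $S=\{2\}$, $\{2,3\}$ or $\{1,3,4\}$ for $k=1,2,3$ respectively. In each case $u_{t_1}$ and $u_{t_4}$ share a block that omits $u_{t_2}$. There are finitely many quadruples, so one small $\varepsilon$ serves for all of them and keeps the five records distinct. By Lemma 2(i), some quadruple is monotone in all $K$ priorities. Its maximal partition is ordered for none, a contradiction.

The direction of $d$ is thus locally constant, and $W$ is connected. □

The last lemma is standard. Part (i) iterates the Erdős–Szekeres theorem [5], and part (ii) is the halving argument for separation dimension; see [2, 9]. Two sets are *separated* in an order if one wholly precedes the other.

**Lemma 2.** *Let $K$ linear orders be given on a set.*

*(i) Every sequence of $3^{2^K}+1$ distinct elements has a four-term subsequence that is monotone in each order.*

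*(ii) Any two disjoint sets of size $m2^K$ have subsets of size $m$ that are separated in each order.*

*Proof.* A sequence of $r^2+1$ distinct elements has a monotone subsequence of length $r+1$ [5]. Applying this once for each order gives (i).

For (ii), take two sets of size $2r$ and scan one order until $r$ members of one set have appeared. Keep those, together with the last $r$ members of the other set. These two subsets are separated in that order. Repeat for each order. □
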